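# The Exact Cost of Intermittent Uplink Attacks in Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In price-based resource allocation, an agent whose uplink is under attack remains honest and still hears the coordinator. It can therefore protect its messages by coding with feedback. We determine what such coding achieves when each of $N$ uplinks carries one $q$-ary symbol per round and, at all times, at most a fraction $\beta<1/2$ of the symbols sent on it have been forged. Linear convergence is possible if and only if $\beta<(1-1/q)/N$. Above this threshold, the optimal error for $d$ resources after $K$ rounds is $\exp\big(-(1+o(1))(\ln K)^2/(2d\ln r)\big)$, where $r$ is the root of an explicit equation in $N,q,\beta$. If the demands have smoothness $s>1$, the optimal number of correct digits is instead $K^{\min\{1,\ln s/\ln r\}+o(1)}$. Our algorithms are deterministic. The converse holds for all protocols, including those with secret keys.

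## 1 Introduction

We study the allocation of $d$ resources among $N\ge2$ agents,

$$
\min_{\theta_i\in\mathcal C_i,\ i\in[N]}\ \frac1N\sum_{i=1}^N U_i(\theta_i)\quad\text{s.t.}\quad g_t\Big(\frac1N\sum_{i=1}^N\theta_i\Big)\le0,\quad t\in[T].\tag{1}
$$

The functions $U_i,g_t:\mathbb R^d\to\mathbb R$ are convex and continuously differentiable. Each $\mathcal C_i$ is compact and convex, contains $0$, and has diameter at most $R$. The constraints $g_t$ are public, while only agent $i$ knows $(U_i,\mathcal C_i)$.

Uribe, Wai and Alizadeh [1] considered a coordinator that solves (1) by broadcasting prices while an attacker rewrites some of the agents' replies. Their attacker holds its links permanently, so (1) has to be replaced by a conservative surrogate. Unlike in the usual Byzantine model, every agent is honest and the broadcast reaches it intact. The broadcast is thus a noiseless feedback channel, through which an agent can learn that its message was altered.

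This suggests a question. *Suppose that every link can be attacked, but only in a fraction $\beta$ of the rounds elapsed so far. If the agents may use any code, how fast can the attack-free allocation be computed?* Without attacks, $O(\ln(1/\varepsilon))$ rounds give accuracy $\varepsilon$ in the regularized form of (1). We show that once $\beta$ passes a threshold of order $1/N$, the answer becomes

$$
\exp\Big((1+o(1))\sqrt{2d\,\ln r\,\ln(1/\varepsilon)}\Big)\ \text{ rounds},
$$

with $r>1$ given by (4) below.

The closest work in resource allocation is [2], which obtains linear convergence when every window of a known, fixed length has an honest majority on each link. Markovian corruption is treated in [3]. Our attacker can save its budget for ever longer bursts. For a single responder, this budget is familiar from searching with lies [5], [6], where it costs only a constant factor. In interactive coding, separate budgets for each party or link appear in [7], [8]. These papers prove impossibility results for black-box compilers, and [8] gives a simulation of exponential length. Our converse needs no black-box restriction, and it is matched up to the leading constant in the exponent.

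Several of our tools are borrowed. These are differential quantization [4], list decoding within interactive protocols [9], [10], weighting of hypotheses under feedback [11], and round elimination for pointer jumping [12], [13]. Nested hard instances were used for low-dimensional linear programs in [14]. Our extremal attack schedule resembles the optimal strategy for searching several rays [15].

We make three contributions. First, we give a linearly convergent protocol for all $\beta$ below the threshold [cf. Algorithm 1]. Second, we give a protocol for larger $\beta$ that can be delayed only by attacking one link without interruption [cf. Algorithm 2]. Third, we prove matching converses, which also quantify the benefit of smooth demands [cf. Section 4.1].

**Notations.** We write $[N]=\{1,\dots,N\}$ and use the Euclidean norm. Asymptotic notation refers to $K\to\infty$. Constants may depend on all fixed parameters, but not on $K$, the private data or the attack.

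### 1.1 Motivating Examples

A cumulative budget describes a jammer that sits next to a smart meter and stores harvested energy. It also describes an intruder who must keep the running error rate of each link below an alarm level. A finite alphabet covers both one-bit congestion signals and vectors of floating-point numbers. Some such limit is needed, since one exact real number could encode a whole cost function.

As a small example, take two agents, one resource and one-bit messages. For $\beta<1/4$, computing $n$ binary digits of the allocation takes $\Theta(n)$ rounds. For $\beta=1/3$, it takes $2^{(1+o(1))\sqrt{2n}}$ rounds.

## 2 Pricing Algorithm for Resource Allocation

We first describe a method for trustworthy links. Throughout, we assume:

**H1.** Each $g_t$ has a Lipschitz continuous gradient.

As in [1], [16], we fix $\upsilon>0$ and seek the primal part $\theta^\star$ of the saddle point of

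$$
\frac1N\sum_{i=1}^N\Big(U_i(\theta_i)+\frac\upsilon2\|\theta_i\|^2\Big)+\sum_{t=1}^T\lambda_t\,g_t\Big(\frac1N\sum_{i=1}^N\theta_i\Big)-\frac\upsilon2\|\lambda\|^2 .
$$

Maximizing over $\lambda\ge0$ replaces the last two terms by $h(\frac1N\sum_i\theta_i)$, where $h=\frac1{2\upsilon}\sum_t[g_t]_+^2$. The *demand* of agent $i$ at price $p\in\mathbb R^d$ is

$$
x_i(p)=\arg\min_{\theta\in\mathcal C_i}\Big\{U_i(\theta)+\frac\upsilon2\|\theta\|^2+\langle p,\theta\rangle\Big\}.
$$

It is $1/\upsilon$-Lipschitz. With $\bar x=\frac1N\sum_ix_i$, the optimality conditions read

$$
\theta_i^\star=x_i(p^\star),\qquad p^\star=\nabla h(\bar x(p^\star)).\tag{2}
$$

Hence $p^\star$ lies in the ball $\mathcal P$ about $0$ of radius $P=1+\max_{\|y\|\le R}\|\nabla h(y)\|$.

We index the problem class by a smoothness $s\ge1$. The value $s=1$ means that nothing further is assumed. For $s>1$, we fix $H>0$, put $\nu=\lceil s\rceil-1$, and assume:

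**H2.** On $\mathcal P$, the derivatives of each $x_i$ of orders $1,\dots,\nu$ are bounded by $H$, and the $\nu$th is $(s-\nu)$-Hölder with constant $H$.

A *state* is a tuple $(c,a,y_1,\dots,y_N)$ with center $c\in\mathcal P$ and radius $a>0$. It is *valid* if $\|c-p^\star\|\le a$ and $\|y_i-x_i(c)\|\le a$ for all $i$. The initial state $(0,a_0,0,\dots,0)$, with $a_0=\max\{P,R\}$, is valid. Given a valid state, agent $i$ attains error at most $a/\upsilon$ by implementing $x_i(c)$.

**Lemma 1.** *For each state and each target $a'\in(0,a]$ there is a question, which every agent answers from its own data with a bit string of prescribed length. Any $N$ such strings determine a new state of radius $a'$. The new state is valid if the old one is valid and the strings are the true answers. For some constant $C_1\ge1$, the length of an answer can be taken to be*

1. *$O\big((a/a')^d\ln(2a/a')\big)$ in general;*
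2. *$O(\ln(2/a'))$ if $s>1$, $a\le1$ and $a'\ge C_1a^s$.*

Repeated use of Lemma 1 defines a *question tree*. A node is a sequence of $N$-tuples of answers, and it carries the resulting state. Its question and its children are determined once its target is chosen. The nodes reached through true answers form the *true path*, and their states are valid. With $a'=a/2$, the answers have constant length, so following the true path converges linearly.

## 3 Problem Formulation

**Communication Model.** In each of $K$ rounds, every agent sends one symbol from an alphabet of size $q\ge2$. The coordinator then broadcasts any message, which arrives intact. At the end, agent $i$ outputs $\hat\theta_i$. Computation is unrestricted, and the parties may share randomness hidden from the attacker. Our algorithms only need the coordinator to echo the symbols it receives, since everything else it computes is a function of them.

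**Attack Model.** Fix $\beta\in[0,1/2)$. The attacker knows the instance, sees the symbols sent, and may replace them. An attack is *admissible* if, for every link $i$ and every $k$,

$$
\#\{\text{rounds in }[k]\text{ in which the symbol on link }i\text{ is changed}\}\le\beta k.\tag{3}
$$

**Performance Measure.** Let $\varepsilon_K$ be the infimum of those $\varepsilon$ for which some $K$-round protocol achieves $\max_i\|\hat\theta_i-\theta_i^\star\|\le\varepsilon$ with probability at least $1/2$, on every instance of the class and under every admissible attack.

Overwriting a link with uniform noise changes only a fraction $1-1/q$ of its symbols. The attacker can therefore silence each link for a fraction of about

$$
\gamma=\frac{\beta}{1-1/q}<1
$$

of the time. When $\gamma\ge1/N$, we define $r\ge1$ as the unique solution of

$$
1+r^{-1}+\dots+r^{-(N-1)}=1/\gamma .\tag{4}
$$

This is the ratio at which bursts can lengthen if the links are silenced in turn. As $N\to\infty$, it tends to $1/(1-\gamma)$.

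## 4 Robust Distributed Resource Allocation

Certifying each answer before asking the next question can multiply the elapsed time by $1/(1-2\beta)$ per question. Our algorithms instead pursue several candidate answers and certify only once, at the end. They use the following standard codes.

**Fact 1** (cf. [17]). *Let $\delta\in(0,1/2)$ and $L=\lceil\delta^{-2}\ln q\rceil$. For every $n$, the messages of $\lfloor\delta^2n\rfloor$ bits can be encoded in $[q]^n$ so that each Hamming ball of radius $(1-1/q-\delta)n$ contains the encodings of at most $L$ messages.*

Indeed, by Hoeffding's inequality and a union bound, a random encoding fails with probability at most $q^n(2^{\delta^2n}e^{-2\delta^2n})^{L+1}<1$.

After a block of $n$ rounds, the coordinator thus has a list of at most $L$ messages for each link. A link *succeeds* in the block if the message sent is on its list, and *fails* otherwise. A failure costs the attacker more than $(1-1/q-\delta)n$ changes.

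**Lemma 2.** *There is a constant $C_2$ such that, starting after any round $k\ge1$, all agents can deliver messages of $k$ bits without error by round $C_2k$.*

**Attacks below the threshold.** Let $\gamma<1/N$. Choose $\delta$, and then an integer $Q>2$, such that

$$
\eta:=1-\frac{N\beta}{1-1/q-\delta}>0,\qquad\frac{N\ln(2L)}{\ln(Q/2)}\le\frac\eta2 .\tag{5}
$$

Use the question tree with $a'=a/2$. Fix a constant block length $n\ge L$ that is large enough to encode a tag in $[Q+1]$ together with $Q^N$ answers.

A *record* for a link specifies, for each past block, either a message from its list or "skip". The *true record* has the message sent wherever the link succeeded, and "skip" elsewhere. Each agent knows its true record through the feedback.

> **Algorithm 1.** Start each link with the empty record, of weight $1$. Repeat for $B=\lfloor K/(C_2n)\rfloor$ blocks:
>
> 1. *(Coordinator)* Call a record *heavy* if its weight is at least $1/Q$. On each link, give each heavy record its own tag. Pack the other records of positive weight greedily into classes of weight at most $2/Q$, with one tag per class. This needs at most $Q+1$ tags in total.
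> 2. *(Coordinator)* For each $N$-tuple of heavy records, walk down the tree, using each record's earliest answer to each question. Ask the first question that one of these records leaves unanswered.
> 3. *(Each agent)* Send the encoding of the tag of the true record and the answers to all questions asked in this block.
> 4. *(Coordinator)* Extend each record by "skip", with half its weight. For each message on the list, also extend by that message all old records bearing its tag. Divide a total weight $1/(2L)$ among these extensions in proportion to the old weights.
>
> Finally, deliver the true records by Lemma 2. Use the deepest state that they determine.

**Proposition 1.** *If $\gamma<1/N$, Algorithm 1 has error $e^{-\Omega(K)}$ under every admissible attack.*

**Attacks above the threshold.** Now the attacker can keep some link silent at all times. We respond by combining replies from different blocks, and by asking for more detail as the bursts lengthen.

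Fix a small $\delta>0$ and set the block boundaries $\tau_0=\lceil K^\delta\rceil$ and $\tau_{l+1}=\tau_l+\lfloor\delta\tau_l\rfloor$. Let $K_1$ be the last boundary not exceeding $K/C_2$. To *open* a node of radius $a$ at time $k$ is to assign it the target

$$
a'=\begin{cases}a\,k^{-(1-\delta)/d},&s=1,\\ \max\{C_1a^s,\ \exp(-\mu-k^{1-\delta})\},&s>1,\end{cases}\tag{6}
$$

where $\mu=\ln C_1/(s-1)$. The two cases use parts 1 and 2 of Lemma 1, respectively. For $s>1$ the root is an exception: it uses part 1 with target $e^{-\mu-1}$.

> **Algorithm 2.** Wait until $\tau_0$ and open the root. In each block up to time $K_1$:
>
> 1. *(Each agent)* Send the encoding of the *table* of answers to all nodes opened so far.
> 2. *(Coordinator)* Store all tables on the decoded lists.
> 3. *(Coordinator, except after the last block)* Consider every choice of one stored table per link, possibly from different blocks. Walk down from the root as long as all $N$ tables answer the current question. Open the node reached, unless it is already open.
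>
> Finally, deliver the true tables by Lemma 2. Use the deepest state that they determine.

There are $O(\ln K)$ blocks, so $O((\ln K)^{N+1})$ nodes are opened. A table at time $k\ge K^\delta$ therefore has $k^{1-\delta}(\ln K)^{O(1)}=o(k)$ bits. It fits in its block when $K$ is large. The next lemma is the source of equation (4).

**Lemma 3.** *Let $\rho>1$ and $\delta$ satisfy*

$$
\zeta:=1-\frac{\delta\rho}{\rho-1}-\frac{\beta}{1-1/q-\delta}\sum_{u=0}^{N-1}\rho^{-u}>0 .
$$

*Let $\tau_0=k_0<\dots<k_J$ be all the times at which Algorithm 2 opens a node of the true path. Under every admissible attack,*

$$
k_j\ge\zeta K_1\rho^{-(J+1-j)},\qquad 0\le j\le J.\tag{7}
$$

For any $\rho>r$, the condition $\zeta>0$ holds for all small $\delta$.

### 4.1 Convergence Analysis

For the converse it suffices to consider capacity constraints,

$$
T=d,\qquad g_t(\theta)=[\theta-b]_t,\qquad\|b\|<R/2,\tag{8}
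$$

where $[\cdot]_t$ is the $t$th coordinate. Let $i_j\in[N]$ be congruent to $j$ modulo $N$. Given integers $1\le k_1<\dots<k_J$, the *rotating attack* replaces the symbols on link $i_j$ by independent uniform symbols in the rounds $(k_{j-1},k_j]$, for $2\le j\le J$. Define

$$
m_j=\big\lceil(200Nj^4k_j\ln q)^{1/d}\big\rceil^d,\qquad n_1=\big\lceil(10q^{Nk_1}m_1)^{1/d}\big\rceil,\qquad n_j=m_j^{1/d}\quad(j\ge2).
$$

**Proposition 2.** *Assume (8). There are constants $\omega,\sigma,\ell_1\in(0,1)$, independent of the schedule, with the following property. Put*

$$
\ell_{j+1}=\sigma\ell_j^s/n_j .\tag{9}
$$

*Under a rotating attack with $k_J\ge K$, every $K$-round protocol has an instance on which it achieves error at most $\omega\ell_{J+1}/3$ with probability at most $3/10$.*

Together these results give the optimal rates.

**Theorem 1.** *Let $N,q\ge2$, $d\ge1$ and $\beta<1/2$, and assume (8).*

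*(a) If $\gamma<1/N$, then $\ln(1/\varepsilon_K)=\Theta(K)$ for every $s\ge1$.*

*(b) If $\gamma>1/N$ and $s=1$, then*

$$
\lim_{K\to\infty}\frac{\ln(1/\varepsilon_K)}{(\ln K)^2}=\frac1{2d\ln r}.
$$

*(c) If $\gamma>1/N$ and $s>1$, then*

$$
\lim_{K\to\infty}\frac{\ln\ln(1/\varepsilon_K)}{\ln K}=\min\Big\{1,\frac{\ln s}{\ln r}\Big\}.
$$

*(d) If $\gamma=1/N$ and $s=1$, then $\ln(1/\varepsilon_K)/(\ln K)^2\to\infty$, while $\ln(1/\varepsilon_K)=O(\sqrt{K\ln K})$.*

*All the upper bounds on $\varepsilon_K$ are achieved by deterministic protocols, and they hold for arbitrary constraints satisfying H1.*

The constant in (b) depends on neither $\upsilon$ nor $R$. The hard instances have regularized costs with condition number at most $3$, so the slowdown does not come from ill conditioning. Authentication does not remove it either, since the rotating attack only injects noise.

Part (c) describes a race. Each burst multiplies the elapsed time by $r$, and each answered question multiplies the number of correct digits by $s$. Convergence is linear up to a factor $K^{o(1)}$ in the exponent exactly when $s\ge r$. For example, if the demands have Lipschitz Jacobians, this holds for every $N$ whenever $\gamma\le1/2$.

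## 5 Conclusions

We determined the rate at which honest agents can compute an allocation over uplinks with cumulative attack budgets. The results are asymptotic for fixed $N$. Algorithm 2 has an overhead of order $(\ln K)^{N+1}$, and we make no claim of computational efficiency. Reducing this overhead remains open, as does the exact rate at the single value $\gamma=1/N$.

## Appendix A: Proof of Lemma 1

Let $M\ge1$ be a Lipschitz constant of $\nabla h$ on the ball of radius $R$. For a price $p$, put $p'=\nabla h(\bar x(p))$ and $\Delta=\bar x(p)-\bar x(p^\star)$. Strong convexity of the agents' problems and Jensen's inequality give $\langle p-p^\star,\Delta\rangle\le-\upsilon\|\Delta\|^2$. Convexity of $h$ gives $\langle p'-p^\star,\Delta\rangle\ge0$. Subtracting shows that $\|\Delta\|\le\|p-p'\|/\upsilon$. Since $\|p'-p^\star\|\le M\|\Delta\|$, we obtain

$$
\|p-p^\star\|\le(1+M/\upsilon)\,\|p-\nabla h(\bar x(p))\|.\tag{10}
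$$

Put $e=a'/(2M(1+M/\upsilon))$ and $S=\{p\in\mathcal P:\|p-c\|\le a\}$. For a valid state, the answer of agent $i$ describes a function $\tilde x_i$ with $\|\tilde x_i-x_i\|\le e$ on $S$, as follows.

For part 1, take a public $(\upsilon e/2)$-net of $S$ with $O((a/a')^d)$ points. At each net point, $x_i$ is within $(1+1/\upsilon)a$ of $y_i$. It can therefore be specified to accuracy $e/2$ with $O(\ln(2a/a'))$ bits. Let $\tilde x_i$ take the value specified at the nearest net point.

For part 2, the Taylor polynomial of degree $\nu$ at $c$ has error $O(a^s)$ on $S$. This is at most $e/2$ if $C_1$ is large enough. Its coefficients are bounded, so rounding them to $O(\ln(2/a'))$ bits adds an error of at most $e/2$.

If an invalid state makes the description impossible, the answer is the zero string.

The coordinator projects the values of each $\tilde x_i$ onto the ball of radius $R$, which does not increase the error. It then picks, by a fixed rule, a point $c'\in S$ with

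$$
\Big\|c'-\nabla h\Big(\frac1N\sum_i\tilde x_i(c')\Big)\Big\|\le Me,
$$

or $c'=c$ if there is none. It sets $y_i'=\tilde x_i(c')$. For a valid state and true answers, $p^\star$ qualifies. Any qualifying point has true residual at most $2Me$, so (10) gives $\|c'-p^\star\|\le a'$. Also $\|y_i'-x_i(c')\|\le e\le a'$. ∎

## Appendix B: Proof of Lemma 2

Apply Fact 1 with $\delta_0=(1/2-\beta)/2$ and $n=\lceil k/\delta_0^2\rceil$. Each link suffers at most $\beta(k+n)\le(\beta+\delta_0)n\le(1-1/q-\delta_0)n$ changes, so it succeeds.

Each agent sees its list and sends the position of its message, which takes a constant number of bits. A bit started after round $u$ is repeated $n'=\lfloor2\beta u/(1-2\beta)\rfloor+1$ times. Since $\beta(u+n')<n'/2$, the majority is correct. Each bit multiplies the elapsed time by at most a constant. ∎

## Appendix C: Proof of Proposition 1

On each link, the total weight stays at most $\frac12+L\cdot\frac1{2L}=1$. Consider the weight of the true record.

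- If the link fails, this weight is halved.
- If the link succeeds, it is multiplied by $1/(2LW)$, where $W\le1$ is the total weight of the records bearing its tag.
- If the true record is not heavy, then $W\le2/Q$.

Let $\Lambda$ count the blocks in which the link succeeds and its true record was not heavy. Then $(2L)^{-B}(Q/2)^\Lambda\le1$, and (5) gives $\Lambda\le\eta B/(2N)$.

By (3), there are at most $N\beta nB$ changes in total. Hence all links succeed in at least $\eta B$ blocks. In at least $\eta B/2$ of these, all true records are also heavy. In each such block, the first question on the true path that the true records leave unanswered is asked, and all $N$ answers enter the true records.

The final true records therefore determine a valid state of radius at most $a_02^{-\eta B/2}$. A record is described by $B\lceil\log_2(L+1)\rceil\le nB$ bits, so Lemma 2 delivers the records by round $K$. ∎

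## Appendix D: Proof of Lemma 3

Put $k_{J+1}=K_1$. We claim that for each $l\in[J+1]$, some link fails in every block of $(k_{l-1},k_l]$, except possibly the last block. Otherwise, before that last block the coordinator would hold, for every link, a true table answering the true nodes $0,\dots,l-1$. Step 3 would then open the next true node before time $k_l$, a contradiction.

Charge the interval to such a link. The last block has length at most $\delta k_l$, so this link suffers at least $(1-1/q-\delta)(k_l-k_{l-1}-\delta k_l)$ changes in the interval.

Fix $0\le j<m\le J+1$ and consider the intervals $l=j+1,\dots,m$. If $l$ is the last of them charged to a given link, then (3) bounds all changes charged to that link by $\beta k_l$. These last indices are distinct for distinct links. Summing over the links yields

$$
k_m-k_j\le\delta\sum_{l=j+1}^mk_l+\frac{\beta}{1-1/q-\delta}\sum_{l=\max\{j+1,\,m-N+1\}}^mk_l .\tag{11}
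$$

Now choose $m\in\{j,\dots,J+1\}$ to maximize $k_m\rho^{-m}$. Substituting $k_l\le k_m\rho^{l-m}$ in (11) gives $\zeta k_m\le k_j$, which also holds if $m=j$. Therefore

$$
K_1\le k_m\rho^{J+1-m}\le\zeta^{-1}k_j\rho^{J+1-j}.\qquad∎
$$

## Appendix E: Proof of Proposition 2

We hide the optimal price at the end of a chain of pointers, held by the agents in turn.

**The instances.** Choose $p^0$ with positive coordinates such that $y^0=b+\upsilon p^0$ has norm less than $R/2$. Under (8) we have $\nabla h(y)=[y-b]_+/\upsilon$, so $p^0=\nabla h(y^0)$ is interior to $\mathcal P$. Choose $\ell_1<1$ such that the cube with center $p^0$ and half-width $\ell_1$ lies in $\mathcal P$ and in the positive orthant.

This cube is the root of a tree, at level $1$. Let $\sigma\le1/4$. A cube $v$ at level $j\le J$ has center $c_v$ and half-width $\ell_j$. Its children are obtained by cutting the concentric cube of half-width $\sigma\ell_j^s$ into $n_j^d$ equal cubes. By (9), they have half-width $\ell_{j+1}$.

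For each cube $v$ at level $j\le J$, pick a child $X_j(v)$ uniformly and independently. Give the whole array $X_j$ to agent $i_j$. Following the pointers from the root selects child indices $Z_1,\dots,Z_J$ and ends at a leaf, whose center we call $c^\star$.

Fix a smooth function $\chi$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For $v$ at level $j$, define

$$
\varphi_v(p)=-N(\upsilon+\omega)\,\langle c_{X_j(v)}-c_v,\ p-c_v\rangle\ \chi\Big(\frac{p-c_v}{\ell_j}\Big).
$$

Summing over the cubes whose pointers agent $i$ holds, put

$$
D_i(p)=-\langle y^0,p\rangle+\frac\omega2\|p-p^0\|^2+\sum_v\varphi_v(p).
$$

For each fixed $u\ge1$, the derivatives of $\varphi_v$ of order $u$ are $O(\sigma\ell_j^{s+1-u})$. In particular, the gradient of the sum is $O(\sigma\sum_j\ell_j)=O(\sigma)$.

Each $\varphi_v$ is affine near the children of $v$, so the Hessians of the $\varphi_v$ have disjoint supports. The derivatives of the sum of orders $2,\dots,\max\{2,\lceil s\rceil\}$ are therefore $O(\sigma)$. For $s>1$, interpolating between orders $\nu+1$ and $\nu+2$ shows that $\nabla^{\nu+1}\varphi_v$ is $(s-\nu)$-Hölder with constant $O(\sigma)$. The same holds for the sum, because two points meet at most two supports.

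We can thus choose $\omega\le\min\{1/2,\,2/(3\upsilon)\}$ small, and then $\sigma$ small, independently of the schedule, so that:

- $\frac\omega2I\preceq\nabla^2D_i\preceq\frac{3\omega}2I$ everywhere;
- $\|\nabla D_i\|<R/2$ on $\mathcal P$;
- $-\nabla D_i$ obeys the bounds in H2, if $s>1$.

Let $\mathcal C_i$ be the ball of radius $R/2$ about $0$. Let $U_i(\theta)=D_i^*(-\theta)-\frac\upsilon2\|\theta\|^2$, where $D_i^*$ is the convex conjugate. Then $U_i$ is smooth and convex, and $x_i=-\nabla D_i$ on $\mathcal P$.

At $c^\star$, only the cubes on the selected path contribute, and their gradients telescope:

$$
\bar x(c^\star)=y^0-\omega(c^\star-p^0)+(\upsilon+\omega)(c^\star-p^0)=b+\upsilon c^\star .
$$

By (2), $p^\star=c^\star$. Distinct leaf centers are at least $2\ell_{J+1}$ apart, so their images under $x_i$ are at least $\omega\ell_{J+1}$ apart. An agent whose output has error at most $\omega\ell_{J+1}/3$ can therefore recover $Z_J$.

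**The last pointer stays hidden.** By averaging, we may fix all randomness of the protocol. Pad the protocol to $k_J$ rounds. Let $\Pi_j$ consist of all symbols received up to round $k_j$; it determines all broadcasts up to that round. Put $\mathcal F_j=(\Pi_j,X_1,\dots,X_{j-1})$.

The probability of a transcript, given the inputs, is a product with one factor per agent. A round in which an agent's link is overwritten multiplies its factor by the constant $1/q$. This has two consequences:

- Given $\mathcal F_j$, the agents' inputs are independent.
- Agent $i_{j+1}$'s input has the same conditional law given $\mathcal F_{j+1}$ as given $\mathcal F_j$. Indeed, $X_j$ belongs to another agent, and link $i_{j+1}$ is overwritten throughout $(k_j,k_{j+1}]$.

Define

$$
\xi_j=\mathbb E\sum_z\big[\Pr(Z_j=z\mid\mathcal F_j)-1/m_j\big]_+ .
$$

For $j\ge2$, this is the expected total variation distance of the conditional law of $Z_j$ from the uniform law.

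For $j=1$, we have $\Pr(Z_1=z\mid\Pi_1=\pi)\le1/(n_1^d\Pr(\pi))$. This is at most $1/m_1$ unless $\Pr(\pi)<q^{-Nk_1}/10$. There are at most $q^{Nk_1}$ transcripts, so $\xi_1\le1/10$.

For $j<J$, let $Y_z$ be the child index chosen by $X_{j+1}$ at the cube $(Z_1,\dots,Z_{j-1},z)$. Let $V_z$ be the total variation distance from uniform of the law of $Y_z$ given $\mathcal F_j$. Given $X_1,\dots,X_{j-1}$, the $Y_z$ are independent and uniform. Pinsker's inequality and subadditivity of entropy give

$$
2\,\mathbb E\sum_zV_z^2\le I\big((Y_z)_z;\Pi_j\mid X_1,\dots,X_{j-1}\big)\le Nk_j\ln q .
$$

Since $Z_{j+1}=Y_{Z_j}$, the second consequence above gives $\xi_{j+1}=\mathbb E\,V_{Z_j}$. Put $w_z=\min\{\Pr(Z_j=z\mid\mathcal F_j),1/m_j\}$, so that $\sum_zw_z\le1$. By the Cauchy–Schwarz inequality,

$$
\xi_{j+1}\le\xi_j+\mathbb E\sum_zw_zV_z\le\xi_j+\sqrt{\frac{Nk_j\ln q}{2m_j}}\le\xi_j+\frac1{20j^2}.
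$$

Thus $\xi_J\le1/5$.

Take an agent $i\ne i_J$. Given $\mathcal F_J$, its input and output are independent of $Z_J$. It therefore recovers $Z_J$ with probability at most $\xi_J+1/m_J\le3/10$. This bound holds on average over the instances, hence for at least one of them. ∎

## Appendix F: Proof of Theorem 1

**Achievability.** Part (a) is Proposition 1. For the other parts, fix $\rho>r$ and a small $\delta$, and run Algorithm 2. In the notation of Lemma 3, it ends with a valid state, whose radius $a_{J+1}$ is the target of the last true node opened.

Let $s=1$. Taking $j=0$ in (7) gives

$$
J+1\ge J_0:=\Big\lfloor\frac{\ln(\zeta K_1/\tau_0)}{\ln\rho}\Big\rfloor=(1-\delta+o(1))\frac{\ln K}{\ln\rho}.
$$

By (6), and by (7) applied to the last $J_0$ true nodes,

$$
\ln\frac{a_0}{a_{J+1}}=\frac{1-\delta}d\sum_{j=0}^J\ln k_j\ \ge\ \frac{1-\delta}d\sum_{u=1}^{J_0}\big(\ln(\zeta K_1)-u\ln\rho\big)=\big((1-\delta)(1-\delta^2)+o(1)\big)\frac{(\ln K)^2}{2d\ln\rho}.
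$$

Let $\delta\downarrow0$ and then $\rho\downarrow r$. This proves achievability in (b) and, with $r=1$, in (d).

Let $s>1$, and put $u_j=\ln(1/a_j)-\mu$, where $a_j$ is the radius of the $j$th true node. Then $u_1=1$, and (6) reads $u_{j+1}=\min\{su_j,k_j^{1-\delta}\}$. Hence

$$
u_{J+1}=\min\Big\{s^J,\ \min_{1\le j\le J}s^{J-j}k_j^{1-\delta}\Big\}.
$$

With $\kappa=\ln s/\ln\rho$, inequality (7) gives $s^{J-j}=\Omega((K/k_j)^\kappa)$. Every term in the minimum is therefore $\Omega(K^{(1-\delta)\min\{1,\kappa\}})$. The same limits prove achievability in (c).

**Converse.** Suppose that a rotating attack violates (3) with probability at most $1/10$. Stop it just before its first violation. The resulting attack is admissible, and the success probability in Proposition 2 rises to at most $2/5<1/2$. Consequently,

$$
\ln(1/\varepsilon_K)\le\ln(1/\ell_{J+1})+O(1).\tag{12}
$$

We apply (12) to three schedules.

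*No attack.* Take $J=1$ and $k_1=K$. Then $\ln(1/\varepsilon_K)=O(K)$ for every $\beta$ and $s$. This completes (a).

*Geometric bursts.* Let $\gamma>1/N$ and $1<\rho<r$. Take $k_j=\lceil k_1\rho^{j-1}\rceil$ with $k_1$ a large constant, and let $J=\ln K/\ln\rho+O(1)$ be the first index with $k_J\ge K$.

The fraction of overwritten rounds on a link peaks at the ends of its bursts. At time $k_j$, this fraction for link $i_j$ is at most

$$
\frac{1-\rho^{-1}}{1-\rho^{-N}}+\frac j{k_j}.
$$

The first term is less than $\gamma$ by (4), and the second is $O(1/k_1)$ uniformly in $j$. Overwritten symbols are changed independently with probability $1-1/q$. So there is $\zeta'>0$ such that, for all large $k_1$, the expected number of changes on a link by any time $k$ is at most $(\beta-\zeta')k$. By Hoeffding's inequality, (3) fails with probability at most $N\sum_{k>k_1}e^{-2\zeta'^2k}$. This is below $1/10$ for large $k_1$.

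For this schedule, $\ln n_j=(j\ln\rho)/d+O(\ln(2j))$. If $s=1$, then (9) gives

$$
\ln\frac1{\ell_{J+1}}=\frac{J^2\ln\rho}{2d}+O(J\ln J)=(1+o(1))\frac{(\ln K)^2}{2d\ln\rho}.
$$

If $s>1$, it gives $\ln(1/\ell_{j+1})=s\ln(1/\ell_j)+O(j)$, and so $\ln(1/\ell_{J+1})=O(s^J)=O(K^{\ln s/\ln\rho})$. Let $\rho\uparrow r$. Together with the $O(K)$ bound, this completes (b) and (c).

*Equal bursts.* Let $\gamma=1/N$ and $s=1$. Put $W=\lceil\sqrt{K\ln K}\rceil$ and $k_j=(2N+j-1)W$, and again stop at the first $k_J\ge K$.

By time $k\ge k_1$, a link has been overwritten in at most $(k-k_1)/N+W=k/N-W$ rounds. Its expected number of changes is thus at most $\beta k-W/2$. By Kolmogorov's maximal inequality, (3) fails within $K$ rounds with probability at most $NK/W^2=o(1)$.

Finally, (9) gives $\ln(1/\ell_{J+1})=O(k_1+J\ln K)=O(\sqrt{K\ln K})$. This completes (d). ∎
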